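# Mismatch Factor and Mutual Information: Sharp Limits on Quantization Beyond Kronecker-Factored Hessians

Claude

*Autonomous unpublished manuscript*

## Abstract

How many bits can be saved over WaterKron by quantizing with the full Fisher Hessian instead of its FlipFlop approximation? At high rate, the approximation costs $\frac12\log\Phi$ per weight, where $\Phi$ is the mismatch factor of Birnick and Saab. We prove sharp bounds on this cost in terms of the joint law of a layer's inputs and output gradients. For every $m\times n$ layer, it is at most the relative entropy of their directions from the independent Gaussian model, divided by $m+n$. When both marginals are Gaussian-like, we determine the exact asymptotic worst case as a function of the mutual information $\mathcal I$. Linear dependence is extremal, and the cost is at most $\mathcal I^2/(mn)+o(1)$ nats per weight.

## 1 Introduction

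*Post-training quantization* replaces a trained weight matrix $W\in\mathbb R^{m\times n}$ by a matrix $V$ with a short description. GPTQ (Frantar et al., 2023) and its successors measure the error with a quadratic form. A natural choice is the Fisher Hessian $H=\mathbb E[xx^T\otimes gg^T]$, where $x$ is the input of the layer and $g$ is the gradient at its output. Because $H$ is so large, algorithms use a Kronecker product $A\otimes B$ in its place. Two lines of work bear on what this loses:

1. The **rate-distortion analysis** of Birnick and Saab (2026), which builds on Ordentlich and Polyanskiy (2026) and Lifar et al. (2026). Their WaterKron algorithm exceeds the Shannon limit by $0.255+\frac12\log_2\Phi$ bits per weight at high rate. Their FlipFlop Hessian minimizes $\Phi$, but they do not bound the minimum.

2. The **independence heuristic** of K-FAC (Martens and Grosse, 2015). If $x$ and $g$ are independent, then $H$ is a Kronecker product and $\Phi=1$. In a network, however, $g$ is computed from $x$.

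We connect the two by determining how much dependence a Kronecker Hessian tolerates. Our results are lower bounds on $\det H$, so they limit every quantizer, whatever its alphabet and running time.

1. **A bound for every Fisher Hessian.** Let $\mathcal I$ be the mutual information between the directions of $x$ and $g$, and let $\mathcal D_x,\mathcal D_g$ measure how non-Gaussian these directions are (Section 2.2). Then
$$\tfrac12\log\Phi\le\frac{\mathcal I+\mathcal D_x+\mathcal D_g}{m+n}.$$
This is asymptotically attained at every value of the right-hand side (Theorem 3.1, Proposition 3.2).

2. **The exact price of dependence.** If $\mathcal D_x=\mathcal D_g=0$ and $k=\min(m,n)$, the asymptotic worst case is
$$\tfrac12\log\Phi=\frac{k^2}{4mn}\log\frac1{1-(1-e^{-2\mathcal I/k})^2}\ \le\ \frac{\mathcal I^2}{mn}$$
(Theorem 5.1, Proposition 5.2). For example, inputs and gradients of a large square layer can share a quarter of a bit *per channel* at a cost below $0.033$ bits per weight.

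3. **Arbitrary gradients.** After damping, Gaussian-like inputs suffice, and $g$ may be any function of $x$. At damping $0.1$ the asymptotic cost is below $0.60$ bits per weight, whereas damping alone guarantees only $1.66$ (Theorem 5.1(a)).

Earlier analyses mostly measure the Kronecker error additively. Martens and Grosse (2015) express its entries through higher cumulants, Tseng et al. (2026) use a cosine similarity, and arXiv:2612.20195 gives lower bounds in Frobenius norm. Such quantities do not control the small eigenvalues that can dominate $\Phi$. The log-determinant criterion also appears in Hoff et al. (2023) and Xu et al. (2026). We know of no earlier bound on its optimal value in terms of information.

Section 2 fixes the setting, and Section 3 proves the general bound. Section 4 describes the Fisher Hessian under Gaussian-like inputs, and Section 5 derives the exact worst case. Limitations and two technical proofs are in the appendix.

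## 2 Setting and Background

*Notation.* Throughout, $m,n\ge2$, $d=mn$ and $k=\min(m,n)$. Logarithms are natural. We write $|M|$ for the determinant, $\|M\|$ for the operator norm, $\|M\|_p$ for the Schatten norms, and $\langle M,N\rangle=\operatorname{tr}(M^TN)$. Square roots are symmetric. Column-major vectorization identifies $d\times d$ matrices with operators on $\mathbb R^{m\times n}$. Asymptotic statements concern sequences of laws with $n\to\infty$ and $m/n$ bounded away from $0$ and $\infty$.

### 2.1 The Cost of a Kronecker Hessian

Let $W$ have iid $\mathcal N(0,\sigma_W^2)$ entries, and let $H$ be positive definite. The distortion is $D_H=\frac1d\mathbb E[\operatorname{vec}(V-W)^TH\operatorname{vec}(V-W)]$. The rate $R$ is the expected description length per weight, in nats. The mismatch factor is
$$\Phi(H,A\otimes B)=\frac{\operatorname{tr}(H(A\otimes B)^{-1})/d}{|H(A\otimes B)^{-1}|^{1/d}}.$$

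**Theorem 2.1** (Lifar et al., 2026; Birnick and Saab, 2026). *Every encoder-decoder pair satisfies $D_H\ge\sigma_W^2|H|^{1/d}e^{-2R}$, even if both sides know $H$. In the limit of high rate and large $d$, WaterSIC applied to $\operatorname{vec}W$ with the full Hessian attains $\frac{2\pi e}{12}$ times this bound. WaterKron with factors $A,B$ attains $\frac{2\pi e}{12}\Phi(H,A\otimes B)$ times this bound.*

From now on, $H=\mathbb E[xx^T\otimes gg^T]$, and $A,B$ are its FlipFlop factors. They exist for positive definite $H$ (Hoff et al., 2023) and solve
$$A\propto\mathbb E[(g^TB^{-1}g)\,xx^T],\qquad B\propto\mathbb E[(x^TA^{-1}x)\,gg^T].$$
Scale them so that $\operatorname{tr}(H(A\otimes B)^{-1})=d$. For a damping level $\kappa\in[0,1]$, define
$$\Gamma_\kappa=\tfrac12\log\Phi\big((1-\kappa)H+\kappa A\otimes B,\ A\otimes B\big).$$
By Theorem 2.1, the full Hessian saves $\Gamma_0$ nats per weight over WaterKron at high rate, and no method saves more than $\Gamma_0+\frac12\log\frac{2\pi e}{12}$.

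### 2.2 Directions of Inputs and Gradients

Let $u$ and $v$ be the unit vectors along $A^{-1/2}x$ and $B^{-1/2}g$. Let $\nu$ be their joint law when each token is weighted by its share of the distortion, $(x^TA^{-1}x)(g^TB^{-1}g)/d$. Under $\nu$, the FlipFlop equations become
$$\mathbb E\,uu^T=I/n,\qquad\mathbb E\,vv^T=I/m.\tag{1}$$
The whitened Hessian is $\bar H=d\,\mathbb E[uu^T\otimes vv^T]$. It has trace $d$, so
$$\Gamma_\kappa=-\frac1{2d}\log|(1-\kappa)\bar H+\kappa I|.$$
This is nonincreasing in $\kappa$, since it is convex, nonnegative and zero at $\kappa=1$.

Conversely, identity factors minimize $\Phi$ for any law of unit vectors satisfying (1). Indeed, for $P,Q\succ0$, Jensen's inequality and $\log(u^TPu)\ge u^T(\log P)u$ give $\mathbb E[(u^TPu)(v^TQv)]\ge|P|^{1/n}|Q|^{1/m}$. We may therefore construct examples directly on spheres.

Let $\mathcal I=I(u;v)$, and let $\mathcal D_x,\mathcal D_g$ be the relative entropies of $u,v$ from the uniform laws on their spheres. Then
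$$D_{\rm KL}(\nu\,\|\,\text{uniform})=\mathcal I+\mathcal D_x+\mathcal D_g.$$
The basic case with $\mathcal D_x=\mathcal D_g=0$ is elliptical: $x=rA^{1/2}u$ and $g=sB^{1/2}v$, where $u,v$ are uniform and *arbitrarily coupled*, and the positive radii $(r,s)$ are independent of $(u,v)$. In this case $\mathcal I\le I(x;g)$.

### 2.3 Maximum Entropy and Concentration

If $y\in\mathbb R^n$ has second moment $P$, the Gaussian maximum entropy principle gives
$$\|P^{1/2}-I\|_F^2\le\operatorname{tr}P-n-\log|P|\le2D_{\rm KL}(y\,\|\,\mathcal N(0,I)).\tag{2}$$
The same holds on the sphere $\sqrt n\,S^{n-1}$ with the uniform law as reference. To see this, replace the radius by an independent $\chi_n$ variable.

Under the uniform law on $\sqrt n\,S^{n-1}$, an $L$-Lipschitz function $f$ is subgaussian about its mean with variance proxy $O(L^2)$ (Ledoux, 2001). By the variational formula for relative entropy, every law $\mu$ on this sphere satisfies
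$$\mathbb E_\mu f\le\mathbb E_{\rm unif}f+O\big(L\sqrt{D_{\rm KL}(\mu\,\|\,\text{uniform})}\big).\tag{3}$$

## 3 A Bound for Every Fisher Hessian

We integrate a Cramér–Rao inequality along the heat flow, following the method of Stam (1959). The FlipFlop equations make the heat flow act on $\bar H$ exactly as damping does.

**Theorem 3.1.** *For every positive definite Fisher Hessian,*
$$\Gamma_0\le\frac{\mathcal I+\mathcal D_x+\mathcal D_g}{m+n}.$$

*Proof.* Let $\Delta$ be the Laplacian on $S^{n-1}\times S^{m-1}$. Let $p_t$ be the density of $e^{t\Delta}\nu$, which is smooth and positive for $t>0$. Write $\mathbb E_t$ for its expectation and $\mathcal D(t)$ for its relative entropy from the uniform law. Put $w=u\otimes v$ and $H_t=d\,\mathbb E_tww^T$.

We have $\Delta(uu^T)=2I-2n\,uu^T$ and $\Delta(vv^T)=2I-2m\,vv^T$. Hence (1) holds for all $t$, and
$$\mathbb E_t\Delta(ww^T)=\mathbb E_t\big[2I\otimes vv^T+2uu^T\otimes I-2(m+n)ww^T\big]=\frac{2(m+n)}d(I-H_t).$$
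Thus $\dot H_t=2(m+n)(I-H_t)$. In particular $H_t\to I$, and
$$\partial_t\log|H_t|=2(m+n)(\operatorname{tr}H_t^{-1}-d).$$

The differential $(\dot u,\dot v)\mapsto\dot u\otimes v+u\otimes\dot v$ of $w$ is an isometry, because $\dot u\perp u$. So the vector $\xi\in\mathbb R^d$ with entries $\xi_a=\langle\nabla\log p_t,\nabla w_a\rangle$ satisfies
$$\mathbb E_t\|\xi\|^2=\mathbb E_t\|\nabla\log p_t\|^2=-\mathcal D'(t).$$
Integrating by parts and using $\Delta w=-(m+n-2)w$, we get
$$\mathbb E_t[\xi_aw_b]=-\mathbb E_t\big[\langle\nabla w_a,\nabla w_b\rangle+w_b\Delta w_a\big]=-\tfrac12\mathbb E_t\Delta(w_aw_b).$$
That is, $\mathbb E_t\xi w^T=\frac{m+n}d(H_t-I)$. Project each $\xi_a$ onto the span of the coordinates of $w$ in $L^2(p_t)$. Since $\operatorname{tr}H_t=d$, this gives
$$-\mathcal D'(t)\ge\frac{(m+n)^2}d\operatorname{tr}\big[(H_t-I)^2H_t^{-1}\big]=\frac{(m+n)^2}d(\operatorname{tr}H_t^{-1}-d)=\frac{m+n}{2d}\,\partial_t\log|H_t|.$$
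Integrate over $t\in(0,\infty)$ and use $0\le\mathcal D(t)\le\mathcal D(0)$. ∎

**Proposition 3.2.** *Let $r>0$ and $\theta\in(0,\frac12]$, where $\theta m$ and $\theta n$ are integers at least $2$. There is a law with*
$$\frac{\mathcal I+\mathcal D_x+\mathcal D_g}{m+n}\le r,\qquad\mathcal I\le\log2,\qquad\Gamma_0\ge r-2\theta.$$

*Proof.* Define $\delta$ by $\theta(1-\theta)\log(1/\delta)=r$. Split the coordinates of both $\mathbb R^n$ and $\mathbb R^m$ into two blocks, of fractions $\theta_1=\theta$ and $\theta_2=1-\theta$. Draw a label $\ell$ with probability $\theta_\ell$. Given $\ell$, generate $u$ and $v$ independently as follows. Take a uniform unit vector, multiply its part outside block $\ell$ by $\sqrt\delta$, and rescale its part inside the block to restore unit length.

Given $\ell$, the matrix $n\,\mathbb E uu^T$ is diagonal, with entries $\delta+(1-\delta)/\theta_\ell$ inside the block and $\delta$ outside. The same holds for $m\,\mathbb Evv^T$, so (1) is satisfied.

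The squared length $b$ of the outside part of a uniform vector has a Beta distribution. Changing variables shows that the conditional density of $u$, on its support, is
$$\delta^{-(1-\theta_\ell)n/2}\Big(\frac{1-b}{1-\delta b}\Big)^{\theta_\ell n/2-1}\le\delta^{-(1-\theta_\ell)n/2}.$$
The analogous bound holds for $v$, and convexity of relative entropy gives the first claim. The second follows from conditional independence.

Finally, $\bar H$ is diagonal, and a fraction $q=2\theta(1-\theta)$ of its diagonal entries equal $\delta(2-\delta)$. Applying $\log t\le t-1$ to the others yields $\frac1d\log|\bar H|\le q\log(2\delta)+q$. Hence $\Gamma_0\ge r-\theta\log(2e)\ge r-2\theta$. ∎

Taking $\theta=\frac12$ and $r\to\infty$ shows that the constant $1/(m+n)$ is optimal for all even $m,n\ge4$. Taking $\theta\to0$ shows that the bound is asymptotically tight at every $r$. The example also shows that, without a condition on the marginals, one bit of dependence can be arbitrarily expensive.

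*Remark.* Operator Jensen and (2) give Theorem 3.1 with $\max(m,n)$ in place of $m+n$. The gain from the centering condition (1) resembles Aubin's (1979) improvement of the Moser–Trudinger inequality.

## 4 The Fisher Hessian Under Gaussian-Like Inputs

From here on, write $x=\sqrt n\,u$ and $g=\sqrt m\,v$, so that $\bar H=\mathbb E[xx^T\otimes gg^T]$.

View a symmetric $d\times d$ matrix $F$ as an $n\times n$ array of $m\times m$ blocks $F_{ij}$. Define its partial transpose, partial trace and compression by
$$(F^\sharp)_{ij}=F_{ji},\qquad\operatorname{tr}_xF=\sum_iF_{ii},\qquad F(x)=\sum_{i,j}x_ix_jF_{ij}.$$
The map $\sharp$ preserves inner products, fixes $\bar H$ and $I$, and satisfies $F^\sharp(x)=F(x)$. For $C\in\mathbb R^{m\times n}$, let
$$T_C=\big(\operatorname{vec}C\,(\operatorname{vec}C)^T\big)^\sharp,\qquad\text{which acts by}\quad T_C(M)=CM^TC.$$

For jointly Gaussian vectors with identity covariances and cross-covariance $C$, Wick's formula gives the Fisher Hessian $I+T_C$ plus a rank-one term. We will show that, against any one bounded test matrix, *every* law with Gaussian-like inputs looks like a mixture of such linear models. We need a moment bound, proved in Appendix B.1.

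**Lemma 4.1.** *If $x$ is uniform on $\sqrt n\,S^{n-1}$ and $G$ is symmetric, then*
$$\mathbb E\|G(x)-\operatorname{tr}_xG\|_F^2\le4\|G\|_F^2,$$
$$\mathbb E\|G(x)-\operatorname{tr}_xG\|_4^4\le64\big(\|G\|_4^4+\|G^\sharp\|_4^4+2\|\operatorname{tr}_x(G^2)\|_F^2\big).$$

**Proposition 4.2.** *Suppose $\mathcal D_x=o(n)$, and let $F$ be symmetric with $\|F\|\le1$. There are random matrices $Q\in\mathbb R^{m\times m}$ and $K\in\mathbb R^{m\times n}$ with $Q\succeq0$, $\operatorname{tr}Q=m$, $\mathbb EQ=I$ and $\|K\|\le1$, such that*
$$\langle F,\bar H-I\rangle=\langle F,\mathbb E\,T_{Q^{1/2}K}\rangle+o(d),\tag{4}$$
$$-\tfrac12\mathbb E\log|I-K^TK|\le\mathcal I+o(n),\tag{5}$$
$$\mathbb E\|Q^{1/2}-I\|_F^2\le2\mathcal D_g+o(n).\tag{6}$$

The proof separates a few large eigenvalues from a negligible remainder and conditions on the corresponding coordinates. This is the idea of weak regularity (Frieze and Kannan, 1999), applied here to $F^\sharp$.

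*Proof.* Fix $\varepsilon\in(0,1)$. We prove (5) and (6), and we prove (4) with an additional error $O(\sqrt\varepsilon\,d)$ whose constant does not depend on $\varepsilon$. Letting $\varepsilon\to0$ sufficiently slowly then gives the statement.

*Step 1: splitting the test matrix.* Write $F^\sharp=S+G$, where
$$S=\sum_s\lambda_s\operatorname{vec}M_s(\operatorname{vec}M_s)^T$$
is the part of the spectral decomposition with $|\lambda_s|>\varepsilon n$. Let $\hat S$ be the same sum with $|\lambda_s|$ in place of $\lambda_s$. Since $\|F^\sharp\|_F^2\le d$, the sum has $O(\varepsilon^{-2})$ terms, $\|S\|\le\sqrt d$, and $\|S\|_1\le m/\varepsilon$.

We have $\operatorname{tr}_x((F^\sharp)^2)=\operatorname{tr}_x(F^2)\preceq nI$. Both $G^2$ and $\varepsilon n\hat S$ are at most $(F^\sharp)^2$, so
$$\operatorname{tr}_x(G^2)\preceq nI,\qquad\operatorname{tr}_x\hat S=\sum_s|\lambda_s|M_sM_s^T\preceq I/\varepsilon.\tag{7}$$
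Moreover, $|\langle N,T_MN\rangle|=|\operatorname{tr}((N^TM)^2)|\le\operatorname{tr}(N^TMM^TN)$. Hence (7) gives $\|S^\sharp\|\le1/\varepsilon$, and therefore $\|G^\sharp\|\le1+1/\varepsilon$.

*Step 2: the remainder is negligible.* Let $f(x)=\|G(x)-\operatorname{tr}_xG\|$. The three quantities in the second bound of Lemma 4.1 satisfy
$$\|G\|_4^4\le\varepsilon^2n^2d,\qquad\|G^\sharp\|_4^4\le(1+1/\varepsilon)^2d,\qquad\|\operatorname{tr}_x(G^2)\|_F^2\le mn^2.$$
Thus $\mathbb E_{\rm unif}f=O(\sqrt\varepsilon\,n)+o(n)$. Since $G(x)=G^\sharp(x)$, the function $f$ is $2\sqrt n(1+1/\varepsilon)$-Lipschitz. By (3) and $\mathcal D_x=o(n)$, the same estimate holds under $\nu$. Using $\mathbb Egg^T=I$ and $\|g\|^2=m$, we obtain
$$|\langle G,\bar H-I\rangle|=\big|\mathbb E\,g^T(G(x)-\operatorname{tr}_xG)g\big|\le m\,\mathbb Ef=O(\sqrt\varepsilon\,d)+o(d).\tag{8}$$

*Step 3: conditioning.* Let $\tilde x=\chi_nu$, with an independent $\chi_n$ radius, and let $z=\tilde x\otimes g$. Then $\mathbb Ezz^T=\bar H$, $I(\tilde x;g)=\mathcal I$, and $D_{\rm KL}(\tilde x\,\|\,\mathcal N(0,I))=\mathcal D_x$.

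Let $\omega$ list the numbers $g^TM_s\tilde x$, each rounded to an integer. Each has second moment $O(d)$. So the entropy $h$ of $\omega$ is $O(\varepsilon^{-2}\log n)=o(n)$. Define
$$P=\mathbb E[\tilde x\tilde x^T\mid\omega],\qquad Q=\mathbb E[gg^T\mid\omega],\qquad\bar C=\mathbb E[g\tilde x^T\mid\omega].$$
Conditioning on $\omega$ raises the average relative entropy by at most $h$. Hence (2) gives (6), shows that $P$ is invertible, and yields
$$\mathbb E\|P^{1/2}-I\|_F^2\le2(\mathcal D_x+h)=o(n).\tag{9}$$

Put $K=(Q^+)^{1/2}\bar CP^{-1/2}$, where $Q^+$ is the pseudoinverse. Then $\|K\|\le1$ by Cauchy–Schwarz, and $\bar C=Q^{1/2}KP^{1/2}$. Given $\omega$, the residual $\tilde x-\bar C^TQ^+g$ has second moment $P^{1/2}(I-K^TK)P^{1/2}$. By maximum entropy, the relative entropy of $\tilde x$ given $(g,\omega)$ from $\mathcal N(0,I)$ is, on average, at least
$$\tfrac12\mathbb E\big[\operatorname{tr}P-n-\log|P|\big]-\tfrac12\mathbb E\log|I-K^TK|.$$
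That average equals $\mathcal D_x+I(\tilde x;g,\omega)\le\mathcal D_x+\mathcal I+h$. The first term above is nonnegative, so (5) follows.

*Step 4: the large eigenvalues.* Let $C=Q^{1/2}K$, and let $c,\bar c$ be the vectorizations of $C,\bar C$. Each $g^TM_s\tilde x$ has conditional variance at most $1$. Therefore
$$\big|\langle S,\bar H-I\rangle-\mathbb E\,\bar c^TS\bar c\big|\le2\|S\|_1=o(d).$$

To replace $\bar c$ by $c$, use the seminorm $\|Y\|_S^2=(\operatorname{vec}Y)^T\hat S\operatorname{vec}Y$. By (7), it is at most $\varepsilon^{-1/2}$ on rank-one matrices of norm one. Hence $\|Y\|_S\le\varepsilon^{-1/2}\|Y\|_1$ for every $Y$. Also,
$$\|\bar C-C\|_1=\|Q^{1/2}K(P^{1/2}-I)\|_1\le\sqrt m\,\|P^{1/2}-I\|_F.$$
So (9) gives $\mathbb E\|\bar C-C\|_S^2=o(d)$. Since $\|C\|_F^2\le m$, we have $\|C\|_S^2\le m\sqrt d=O(d)$. By Cauchy–Schwarz, $\mathbb E\,\bar c^TS\bar c=\mathbb E\,c^TSc+o(d)$.

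Finally, $|c^TGc|\le\varepsilon d$. Together with (8), this gives
$$\langle F,\bar H-I\rangle=\langle F^\sharp,\bar H-I\rangle=\mathbb E\,c^TF^\sharp c+O(\sqrt\varepsilon\,d)+o(d).$$
Since $c^TF^\sharp c=\langle F,T_C\rangle$, the proof is complete. ∎

## 5 The Exact Price of Dependence

Proposition 4.2 reduces the problem to linear models, whose spectra we can control through their moments.

**Theorem 5.1.** *Fix $\kappa\in(0,1)$. In (a) and (b), the value $\mathcal I=\infty$ is allowed.*

*(a) If $\mathcal D_x=o(n)$, then*
$$\Gamma_\kappa\le\frac14\log\frac1{1-(1-\kappa)^2(1-e^{-2\mathcal I/n})}+o(1)\le\frac14\log\frac1{\kappa(2-\kappa)}+o(1).$$

*(b) If $\mathcal D_x+\mathcal D_g=o(n)$, then*
$$\Gamma_\kappa\le\frac{k^2}{4mn}\log\frac1{1-(1-\kappa)^2(1-e^{-2\mathcal I/k})^2}+o(1).$$

*(c) If $\mathcal D_x=\mathcal D_g=0$ and $\mathcal I=O(n)$, then the bound in (b) also holds for $\kappa=0$. In particular, $\Gamma_0\le\mathcal I^2/(mn)+o(1)$.*

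*Proof.* Let $\eta=1-\kappa$ and $\varphi(t)=-\log(1+\eta t)$, so that $2d\,\Gamma_\kappa=\operatorname{tr}\varphi(\bar H-I)$. On $[-1,\infty)$, the function $\varphi$ is convex and $|\varphi'|\le1/\kappa$. Apply Proposition 4.2 to $F=\kappa\,\varphi'(\bar H-I)$. By convexity of $\operatorname{tr}\varphi$, every symmetric $T\succeq-I$ satisfies
$$2d\,\Gamma_\kappa\le\operatorname{tr}\varphi(T)+\kappa^{-1}\langle F,\bar H-I-T\rangle.\tag{10}$$
We will expand $\varphi(t)=\sum_{p\ge1}(-\eta t)^p/p$ on $[-1,1]$. The even terms sum to $-\frac12\log(1-\eta^2t^2)$. We will also use that, for $0\le b<1$,
$$a\mapsto-\log\big(1-b(1-e^{-a})\big)\quad\text{is nondecreasing and concave.}\tag{11}$$

*(a)* Take
$$T=\mathbb E\,T_{Q^{1/2}K}=\mathbb E\big[(I\otimes Q^{1/2})\,T_K\,(I\otimes Q^{1/2})\big].$$
By (4), the last term of (10) is $o(d)$.

Let $M$ be a unit eigenvector of $T$. Because $\mathbb EQ=I$, the spectral measures of $T_K$ at the vectors $Q^{1/2}M$ average to a probability measure on $[-1,1]$. Its mean is the eigenvalue of $M$. So $\|T\|\le1$, and Jensen's inequality, summed over an eigenbasis, gives
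$$\operatorname{tr}\varphi(T)\le\mathbb E\operatorname{tr}\big[(I\otimes Q)\varphi(T_K)\big].$$
An odd power of $T_K$ has the form $M\mapsto UM^TU'$ with contractions $U,U'$. Its trace against $I\otimes Q$ is $\langle QU,U'\rangle$, which is at most $m$ in absolute value. For even powers,
$$\operatorname{tr}\big[(I\otimes Q)T_K^{2q}\big]=\operatorname{tr}\big[Q(KK^T)^q\big]\operatorname{tr}\big[(K^TK)^q\big]\le m\operatorname{tr}\big[(K^TK)^q\big].$$
Let $\rho^2$ be a uniformly chosen eigenvalue of the random matrix $K^TK$. Summing the series,
$$\operatorname{tr}\varphi(T)\le-\frac d2\,\mathbb E\log(1-\eta^2\rho^2)+m\log\frac1\kappa.$$
Write $\rho^2=1-e^{-a}$. By (5), $\mathbb Ea\le2\mathcal I/n+o(1)$. Now (11) and Jensen's inequality prove (a).

*(b)* Take $T=\mathbb E\,T_K$, which has norm at most $1$. Since $\|F^\sharp\|\le\sqrt d$, inequality (6) gives
$$\big|\langle F,\mathbb E\,T_{Q^{1/2}K}-T\rangle\big|\le2\sqrt{dm}\;\mathbb E\|Q^{1/2}-I\|_F=o(d).$$
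So the last term of (10) is again $o(d)$.

For independent copies $K_1,\dots,K_p$ of $K$, we have $T^p=\mathbb E[T_{K_1}\cdots T_{K_p}]$. For odd $p$, the product has the form $M\mapsto UM^TU'$ with contractions $U,U'$, so $|\operatorname{tr}T^p|\le k$. For $p=2q$, it has the form $M\mapsto UMU'$ and trace $\operatorname{tr}U\operatorname{tr}U'$. Each of $U,U'$ is a product containing every $K_j$, or its transpose, exactly once. The inequalities of Hölder and Jensen give
$$\operatorname{tr}T^{2q}\le\big(\mathbb E\|K\|_{2q}^2\big)^{2q}\le\big(\mathbb E\|K\|_{2q}^{2q}\big)^2=k^2\,\mathbb E(\rho_1\rho_2)^{2q}.$$
Here $\rho_1,\rho_2$ are independent copies of a uniformly chosen one of the $k$ singular values of $K$. Therefore
$$\operatorname{tr}\varphi(T)\le-\frac{k^2}2\,\mathbb E\log(1-\eta^2\rho_1^2\rho_2^2)+k\log\frac1\kappa.$$
Write $\rho_j^2=1-e^{-a_j}$, so that $\mathbb Ea_j\le2\mathcal I/k+o(1)$ by (5). Applying (11) and Jensen's inequality first in $a_1$ and then in $a_2$ proves (b).

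*(c)* Appendix B.2 shows that $\lim_{\kappa\to0}\limsup_{n\to\infty}(\Gamma_0-\Gamma_\kappa)=0$ under these assumptions. The bound in (b) increases as $\kappa\downarrow0$, so it holds at $\kappa=0$. Finally, $-\log(1-(1-e^{-a})^2)$ vanishes at $a=0$ and has derivative $2(1-e^{-a})/(2-e^{-a})\le2a$. It is therefore at most $a^2$. Substitute $a=2\mathcal I/k$. ∎

Linear dependence attains the bounds in (b) and (c).

**Proposition 5.2.** *For every $\iota\in[0,\infty)$, there are laws with $\mathcal D_x=\mathcal D_g=0$ and $\mathcal I\le\iota k$ such that, for every fixed $\kappa\in[0,1)$,*
$$\Gamma_\kappa\ge\frac{k^2}{4mn}\log\frac1{1-(1-\kappa)^2(1-e^{-2\iota})^2}-o(1).$$

*Proof.* Let $\rho^2=1-e^{-2\iota}$, and let $J\in\mathbb R^{m\times n}$ have ones on its diagonal and zeros elsewhere. Take jointly Gaussian $x',g'$ with identity covariances and $\mathbb Eg'x'^T=\rho J$. Their directions $u,v$ are uniform, and $\mathcal I\le I(x';g')=\iota k$.

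By Wick's formula, the Fisher Hessian of $(x',g')$ is $I+\rho^2T_J+\rho^2\operatorname{vec}J(\operatorname{vec}J)^T$. Hence
$$\|\bar H-I-\rho^2T_J\|_1\le k+\mathbb E\big|\|x'\|^2\|g'\|^2-d\big|=o(d).$$
The operator $T_J$ transposes the leading $k\times k$ block and annihilates the rest. Its nonzero eigenvalues are $\pm1$, with multiplicities $k(k\pm1)/2$. For $\kappa>0$, the claim follows because $\operatorname{tr}\varphi$ is $(1/\kappa)$-Lipschitz in the trace norm. For $\kappa=0$, use $\Gamma_0\ge\Gamma_\kappa$ and let $\kappa\downarrow0$. ∎

Taking $m=n$ and $\iota\to\infty$ shows that the last bound in (a) is also sharp.

*Remark.* When labels are sampled from the model, $\mathbb E[g\mid x]=0$. Both extremal examples can meet this condition. Multiplying $v$ by an independent random sign leaves $\bar H$ and the marginals unchanged and does not increase $\mathcal I$.

## A Limitations

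The bounds concern population laws. A finite calibration set has infinite relative entropy, and with fewer than $mn$ tokens its undamped mismatch factor is infinite as well. Since $\Phi$ depends only on $H$, the theorems may be applied to any law with the same Hessian. We have not estimated $\mathcal I$, $\mathcal D_x$ or $\mathcal D_g$ for trained networks.

Theorem 3.1 holds at every size, but Theorem 5.1 and the numerical examples in the introduction are asymptotic. We do not claim that part (a) is sharp for finite $\mathcal I$. Our damping shrinks $H$ toward its FlipFlop approximation, which differs from adding a ridge to each factor. The interpretation in bits uses the Gaussian-weight, high-rate model of Theorem 2.1.

## B Technical Details

### B.1 Proof of Lemma 4.1

The fourth-moment bound is a case of the iterated noncommutative Khintchine inequality (Haagerup and Pisier, 1993). We include the short argument.

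Let $\gamma=\chi_nx/\sqrt n$ with an independent $\chi_n$ radius, so that $\gamma$ is standard Gaussian. Let $\gamma'$ be an independent copy. Then $G(x)-\operatorname{tr}_xG=\mathbb E[G(\gamma)-G(\gamma')\mid x]$. The vectors $a=(\gamma+\gamma')/\sqrt2$ and $b=(\gamma-\gamma')/\sqrt2$ are independent standard Gaussians, and
$$G(\gamma)-G(\gamma')=\sum_{i,j}(a_ib_j+b_ia_j)G_{ij}.$$
By Jensen's inequality and the triangle inequality,
$$\mathbb E\|G(x)-\operatorname{tr}_xG\|_p^p\le2^p\,\mathbb E\Big\|\sum_{i,j}a_ib_jG_{ij}\Big\|_p^p.$$
For $p=2$, the right-hand side equals $4\|G\|_F^2$.

For $p=4$, Wick's formula gives, for any matrices $Y_i$,
$$\mathbb E\Big\|\sum_ia_iY_i\Big\|_4^4=\Big\|\sum_iY_iY_i^T\Big\|_F^2+\Big\|\sum_iY_i^TY_i\Big\|_F^2+\sum_{i,j}\operatorname{tr}\big((Y_iY_j^T)^2\big).$$
The third term is at most $\sum_{i,j}\|Y_iY_j^T\|_F^2$, which equals the second. So the total is at most $2(\|Y_{\rm row}\|_4^4+\|Y_{\rm col}\|_4^4)$, where the $Y_i$ are arranged in a block row and a block column.

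Apply this first in $a$ and then in $b$. This gives a factor $4$ and four arrangements of the blocks $G_{ij}$: the matrices $G$ and $G^\sharp$, one long row, and one long column. Each of the last two contributes $\|\operatorname{tr}_x(G^2)\|_F^2$. ∎

### B.2 The Limit $\kappa\to0$

Assume $\mathcal D_x=\mathcal D_g=0$ and $\mathcal I=O(n)$. We must rule out a vanishing fraction of extremely small eigenvalues that contributes a constant to $\Gamma_0$. Constants in $O(\cdot)$ below do not depend on $\kappa$.

By Theorem 3.1, the eigenvalues $t_i$ of $\bar H$ satisfy
$$\sum_i(t_i-1-\log t_i)=-\log|\bar H|=O(d).$$
All summands are nonnegative. So the smallest eigenvalue $\lambda\le1$ has $\log(1/\lambda)=O(d)$. Also, the spectral projection $\Pi$ onto eigenvalues at most $\sqrt\kappa$ has rank at most $\varepsilon^2d$, where $\varepsilon=\varepsilon(\kappa)>0$ tends to $0$ with $\kappa$.

Define
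$$\psi(t)=\int_{\kappa\lambda}^{\kappa}\frac{ds}{t+s}.$$
Then $0\le\psi\le\log(1/\lambda)$ and $\psi(t)\le\log(1+\kappa/t)\le t-\log t$. For $t\ge\lambda$, we also have $\log(1+\kappa/t)\le\psi(t)+\kappa$. Consequently,
$$2d(\Gamma_0-\Gamma_\kappa)\le\langle\Pi,\psi(\bar H)\rangle+2\sqrt\kappa\,d.\tag{12}$$

Let $Q_x=\mathbb E[gg^T\mid x]$. By (2), $\mathbb E\operatorname{tr}\psi(Q_x)\le m+2\mathcal I$. The map $\mathcal U:M\mapsto Mx$ is an isometry from $\mathbb R^{m\times n}$ into the square-integrable $\mathbb R^m$-valued functions of $x$, and $\bar H=\mathcal U^*Q_x\,\mathcal U$. Apply the standard inequality $(\mathcal U^*Y\mathcal U)^{-1}\preceq\mathcal U^*Y^{-1}\mathcal U$ to $Y=Q_x+sI$ and integrate in $s$. This gives
$$\psi(\bar H)\preceq\mathbb E[xx^T\otimes\psi(Q_x)].$$

Now let $0\preceq F\preceq I$. The function $\|F(x)\|^{1/2}$ is $1$-Lipschitz. Hence $\|F(x)\|\le2\mathbb E\|F(x)\|+2\varepsilon n$ outside an event of probability $e^{-\Omega(\varepsilon n)}$. On that event, $\|F(x)\|\operatorname{tr}\psi(Q_x)=O(d^2)$. Therefore
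$$\langle F,\psi(\bar H)\rangle\le\mathbb E\big[\|F(x)\|\operatorname{tr}\psi(Q_x)\big]\le\big(2\mathbb E\|F(x)\|+2\varepsilon n\big)(m+2\mathcal I)+o(1).\tag{13}$$
The same bound holds with the roles of $(x,n)$ and $(g,m)$ exchanged.

Let $P$ be the spectral projection of $\operatorname{tr}_x\Pi$ onto eigenvalues above $\varepsilon n$. Its rank is at most $\varepsilon m$. Put
$$F_1=I\otimes P,\qquad F_2=(I-F_1)\Pi(I-F_1),$$
so that $\Pi\preceq2F_1+2F_2$.

The compression of $F_1$ by $g$ has norm $\|Pg\|^2$, whose mean is at most $\varepsilon m$. For $F_2$, we have $\|\operatorname{tr}_xF_2\|\le\varepsilon n$ and $\|F_2\|_F\le\varepsilon\sqrt d$. So Lemma 4.1 gives $\mathbb E\|F_2(x)\|=O(\varepsilon n)$.

Applying (13) to $F_2$, and its exchanged version to $F_1$, yields $\langle\Pi,\psi(\bar H)\rangle=O(\varepsilon d)+o(1)$. By (12),
$$\limsup_{n\to\infty}(\Gamma_0-\Gamma_\kappa)=O(\varepsilon+\sqrt\kappa),$$
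which tends to $0$ as $\kappa\to0$. ∎
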